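\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Solve}{\operatorname{Solve}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\hS}{\widehat\Sigma}

\newcounter{algorithm}
\newenvironment{algobox}[1]{%
  \begin{figure}[!t]\refstepcounter{algorithm}\small
  \hrule\smallskip
  \noindent\textbf{Algorithm \thealgorithm. #1}\par\smallskip
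  \hrule\smallskip\noindent\ignorespaces
}{\par\smallskip\hrule\end{figure}}

\title{Square-Root Last-Iterate Convergence in Zero-Sum\\
Markov Games with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players learn an unknown discounted zero-sum Markov game from one
trajectory. Each sees only the states, its own actions, and its own payoffs.
Under a uniform hitting time assumption, we give an algorithm whose played
policies have duality gap $\Ot(t^{-1/2})$ at every round $t$, with high
probability. The best previous rate was $\Ot(t^{-1/4})$, both for Markov games
\citep{zhang2026fast} and for matrix games \citep{fiegel2026optimal}. Our
dependence on $t$ and on the hitting time is optimal up to logarithms. In
particular, the known $\Omega(t^{-1/4})$ lower bound does not extend to the
model in which both players use their own sampled actions. The algorithm needs
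neither the horizon nor the hitting time, and it can dispense with the
confidence level $\delta$ at the cost of a factor $\delta^{-o(1)}$. It follows
the log-barrier central path by Newton steps, which the players compute by
preconditioned extragradient play. Each player learns its preconditioner by
privately tilting its own losses and recording how its own strategy moves.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a zero-sum Markov game, two players with opposite interests jointly control
a Markov chain and its rewards \citep{shapley1953,littman1994}. We consider
players who know neither the rewards nor the transitions and who learn during
a single run of the game. Learning is \emph{uncoupled}: a player sees the
states and its own actions and payoffs, and it has no message channel or random
seed in common with its opponent. We ask for \emph{last-iterate convergence},
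which means that the policies in use at every late round are close to
equilibrium. The players must therefore do all of their exploration with
policies that are already nearly optimal.

\citet{cai2023uncoupled} obtained the rate $\Ot(t^{-1/(9+\nu)})$ in this model,
for any $\nu>0$, when all expected hitting times are at most some unknown $L$.
\citet{zhang2026fast} improved it to $\Ot(t^{-1/4})$ with an algorithm called
ARTD, matching the rate of \citet{fiegel2026optimal} for matrix games. The
exponent $1/4$ has been regarded as optimal because of a lower bound of
\citet{fiegel2025harder}. For general matrix games, the statistical rate
$t^{-1/2}$ has been reached only by letting the players see each other's
actions \citep{hait2026near,zhang2026minimax}.

That lower bound, however, assumes that the sampled actions of one player are
never observed, even by that player. In the model above, both players know what
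they played. The following question thus remains open, already for one state:
\begin{quote}
\emph{Is the rate $\Ot(t^{-1/2})$ attainable in the last iterate when each
player sees only its own actions and payoffs?}
\end{quote}

\paragraph{Our results.}
We show that it is. Let $A,B$ be the numbers of actions and $\gamma$ the
discount factor. If both players run Self-Calibrated Path Following (SCPF;
Algorithm~\ref{alg:main}) with confidence level $\delta$, then with probability
at least $1-\delta$ the played policies satisfy
\[
\Gap(x_t,y_t)=\Ot\left(\frac{(A+B)^2}{(1-\gamma)^{5/2}}
\sqrt{\frac{L+1}{t+1}}\right)\qquad\text{for all }t\ge0
\]
(Theorem~\ref{thm:main}). The number of rounds needed to reach and keep
accuracy $\varepsilon$ drops from $\Ot(\varepsilon^{-4})$ to
$\Ot(\varepsilon^{-2})$. Up to logarithms, our bound is at most that of
\citet[Theorem~1]{zhang2026fast} for all parameter values at which the latter
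is nontrivial. The factor $\sqrt{(L+1)/(t+1)}$ cannot be improved
(Proposition~\ref{prop:lower}).

ARTD does not take $\delta$ as an input, and SCPF can also run without it. It
then achieves either the rate $t^{-1/2}$ with an extra factor
$2^{\sqrt{\log(1/\delta)}}$, or the rate $t^{-1/(2+\nu)}$ with polylogarithmic
dependence on $1/\delta$. When $\delta$ is given, a simple safeguard makes the
algorithm rational (Corollary~\ref{cor:rational}).
Table~\ref{tab:comparison} lists these rates with the earlier ones.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Duality gap bounds under bandit feedback that hold at all rounds with
probability $1-\delta$. Game parameters and powers of $\log(t/\delta)$ are
omitted, and $\nu>0$ is fixed. All results for Markov games use
Assumption~\ref{ass:hitting}.}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Games & Opponent's actions & Rate\\
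\midrule
\citet{hait2026near}; \citet{zhang2026minimax} & Matrix & Observed & $t^{-1/2}$\\
\citet{fiegel2026optimal} & Matrix & Hidden & $t^{-1/4}$\\
\citet{cai2023uncoupled} & Markov & Hidden & $t^{-1/(9+\nu)}$\\
\citet{zhang2026fast} & Markov & Hidden & $t^{-1/4}$\\
\midrule
\textbf{SCPF}, $\delta$ given & Markov & Hidden & $t^{-1/2}$\\
\textbf{SCPF}, $\delta$ not given & Markov & Hidden
 & $2^{\sqrt{\log(1/\delta)}}\,t^{-1/2}$ or $t^{-1/(2+\nu)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Technical ideas.}
A log barrier of weight $\tau$ keeps play within $\mathcal O(\tau)$ of
equilibrium, and a batch of $\Ot(\tau^{-2})$ samples measures the regularized
gradient accurately enough at that scale. The regularized game has condition
number of order $1/\tau$, so the usual first-order methods use polynomially
many batches. For the rate $t^{-1/2}$ we can afford only polylogarithmically
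many per halving of $\tau$. Newton's method would be fast enough, but neither
player knows the Newton matrix, and every experiment that reveals it has to be
played near equilibrium.

Two consequences of the zero-sum structure remove this obstacle. First, the
Newton matrix is the identity plus a skew-symmetric coupling, and it has a
perfect preconditioner that is \emph{block diagonal}, with one block per
player. Second, a player's block is determined by the response of \emph{its
own} regularized equilibrium strategy to a tilt of \emph{its own} losses. The
player can measure this response while the opponent just keeps learning. The
measurement itself requires a preconditioner, so we begin with heavy damping
and halve it repeatedly. A resolvent identity shows that errors only add up
across the halvings. We pass from local games to the Markov game with the
clipped value update of \citet{zhang2026fast}.

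\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
Frobenius norm, $\odot$ for the entrywise product, and $\one$ for the all-ones
vector. Square roots of positive definite matrices are the positive definite
ones. The letter $C$ denotes numerical constants, and $\Ot$ hides logarithmic
factors.

\paragraph{Discounted zero-sum Markov games.}
The game has a set $\mathcal S$ of $S$ states, $A$ actions for the maximizing
first player, $B$ actions for the minimizing second player, mean rewards
$r(s,a,b)\in[0,1]$, a transition kernel $P$, and a discount
$\gamma\in[0,1)$. Put
\[
d=A+B,\qquad H=\frac1{1-\gamma}.
\]
For stationary policies $x=(x_s)$ and $y=(y_s)$, let $V^{x,y}(s)\in[0,H]$ be
the expected discounted reward from $s$. The players know
$\mathcal S,A,B,\gamma$, but not $r$ or $P$.

\paragraph{Uncoupled learning with trajectory feedback.}
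We use the model of \citet{cai2023uncoupled} and \citet{zhang2026fast}. In
round $t=0,1,\dots$ the players hold stationary policies $x_t,y_t$ and draw
actions $a_t,b_t$ from them independently at the current state $s_t$. Given the
past and these actions, the reward $r_t\in[0,1]$ has mean $r(s_t,a_t,b_t)$ and
$s_{t+1}$ has law $P(\cdot\mid s_t,a_t,b_t)$. The first player observes
$(a_t,r_t,s_{t+1})$ and the second observes $(b_t,r_t,s_{t+1})$. A player's
policy may depend only on its own observations and private randomness.

\paragraph{State visitation.}
We keep the assumption made in those two papers.

\begin{assumption}[Uniform hitting time]
\label{ass:hitting}
There is a finite $L\ge0$, unknown to the players, such that under every
stationary policy pair and for all states $s,s'$,
$\mathbb E[\inf\{t\ge0:s_t=s'\}\mid s_0=s]\le L$.
\end{assumption}

\paragraph{Last-iterate convergence.}
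With $x',y'$ ranging over stationary policies, the duality gap is
\[
\Gap(x,y)=\max_s\Bigl\{\max_{x'}V^{x',y}(s)-\min_{y'}V^{x,y'}(s)\Bigr\}\le H.
\]
We seek to bound $\Gap(x_t,y_t)$ for all $t$ on one event of high probability.
Rounds spent on exploration are included.

\paragraph{Rationality.}
A rule for the first player is \emph{rational} if, whenever the opponent's
policies converge almost surely to some $y_\infty$, we have
$\max_{x}V^{x,y_\infty}(s)-V^{x_t,y_\infty}(s)\to0$ almost surely for all $s$.
The definition for the second player is symmetric.

\section{Algorithm Design}
\label{sec:algorithm}

The algorithm keeps a value estimate $w\in[0,1]^{\mathcal S}$, a temperature
$\tau$, and a pair of base strategies at every state. We write the two players'
updates together. Every vector has one block per player and every matrix that
the algorithm computes is block diagonal, so each player carries out its own
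block alone.

\paragraph{Local games.}
The estimate $w$ defines the matrix games and the Bellman operator
\[
M_s(w)_{ab}=(1-\gamma)r(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)w(s'),
\qquad (\cT w)(s)=\max_x\min_y x^\top M_s(w)y.
\]
Let $\gap_M(x,y)=\max_a(My)_a-\min_b(M^\top x)_b$. As in
\citet{zhang2026fast}, we rely on the inequality
\begin{equation}
\label{eq:certificate}
\Gap(x,y)\le2H^2\Bigl(\max_s\gap_{M_s(w)}(x_s,y_s)+\|\cT w-w\|_\infty\Bigr).
\end{equation}
We will keep both terms in parentheses of order $d\tau$.

Fix a state. Write $M=M_s(w)$, let $p=(x,y)\in\mathbb R^d$ be the base pair,
whose entries are positive, and let $F(p)=(-My,M^\top x)$ be the loss vector.
Let $\Pi=\Pi_p$ be the orthogonal projection with diagonal blocks
$I-xx^\top/\|x\|^2$ and $I-yy^\top/\|y\|^2$. The \emph{residual} of $p$ is
\begin{equation}
\label{eq:residual}
g=g(p;M,\tau)=\Pi\bigl(p\odot F(p)/\tau-\one\bigr).
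\end{equation}
This is the log-barrier residual of \citet{fiegel2026optimal}, divided by
$\tau$. It vanishes at the equilibrium of the game regularized by $\tau$ times
the log barrier.

\paragraph{Queries.}
For $u\in\mathbb R^d$, let $p[u]=p\odot(\one+\Pi u)$, with one exception: a
player whose block of $\Pi u$ has an entry outside $[-1/2,1/2]$ keeps its base
strategy. We call $u$ \emph{admissible} if $\|\Pi u\|_\infty\le1/2$, so that
the exception is not used. In all cases $p[u]$ is a strategy pair with
$p/2\le p[u]\le3p/2$.

In a \emph{batch}, the policies and $w$ stay fixed until the players have acted
at least $N$ times at every state. Each state uses its first $N$ visits. With
$Y_t=(1-\gamma)r_t+\gamma w(s_{t+1})$, let $z(s)$ be the average of $Y_t$ over
these visits. If $(x',y')$ is the pair played at $s$, let $\widehat F$ have
entries
\[
\widehat F_a=-\frac1N\sum_t\frac{Y_t\one\{a_t=a\}}{x'_a},\qquad
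\widehat F_b=\frac1N\sum_t\frac{Y_t\one\{b_t=b\}}{y'_b}.
\]
To \emph{query} $u$ is to play $p[u]$ for one batch and compute
$\widehat G(u)=\Pi(p\odot\widehat F/\tau-\one)$. For admissible $u$, this is an
unbiased estimate of $g+Ku$, where
\begin{equation}
\label{eq:K}
K=\frac1\tau\,\Pi\diag(p)\begin{pmatrix}0&-M\\M^\top&0\end{pmatrix}\diag(p)\,\Pi.
\end{equation}
The matrix $K$ is skew-symmetric, has zero diagonal blocks, and satisfies
$\|K\|_F^2\le2/\tau^2$. All states make their queries in the same batches.

\paragraph{Solving the Newton equation by playing.}
The Newton step moves $p$ to $p[u]$, where $(I+K)u=-g$. More generally, for a
damping $\lambda\ge1$ and a \emph{tilt} $h\in\mathbb R^d$, consider the
equation $(\lambda I+K)u=h$. Let $\widehat g$ be the result of an initial query
at $0$, and let $D$ be block diagonal. The routine $\Solve(\lambda,D,h)$ starts
at $u_0=0$, performs the extragradient steps \citep{korpelevich1976}
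\begin{equation}
\label{eq:solve}
\begin{aligned}
u_{i+1/2}&=u_i-\tfrac12D\bigl(\lambda u_i+\widehat G(u_i)-\widehat g-h\bigr),\\
u_{i+1}&=u_i-\tfrac12D\bigl(\lambda u_{i+1/2}+\widehat G(u_{i+1/2})-\widehat g-h\bigr)
\end{aligned}
\qquad(0\le i<m),
\end{equation}
and returns $u_m$. The ideal choice is $D=\Sigma_\lambda^{1/2}$, where
\[
\Sigma_\lambda=(\lambda^2I-K^2)^{-1}.
\]
This matrix is block diagonal because $K^2$ is, and
$(\lambda I+K)\Sigma_\lambda^{1/2}$ is orthogonal. With $D$ near this choice,
\eqref{eq:solve} contracts at a constant rate however small $\tau$ is.

\paragraph{Learning the preconditioner from one's own moves.}
Since $(\lambda I+K)^{-1}=\Sigma_\lambda(\lambda I-K)$, the block diagonal part
of $(\lambda I+K)^{-1}$ is $R_\lambda=\lambda\Sigma_\lambda$. So if only one
player tilts, its own block of the solution is its block of $R_\lambda h$. By
trying a basis of tilts in turn, the players obtain a block diagonal estimate
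$Z$ of $R_\lambda$. The bases are random so that large tilts have a small effect
on every single action. The identity
\begin{equation}
\label{eq:resolvent}
\Sigma_{\lambda/2}=\Sigma_\lambda+3R_\lambda(4I-3\lambda R_\lambda)^{-1}R_\lambda
\end{equation}
then tells them how to update an estimate $\hS$ of $\Sigma_\lambda$ when the
damping is halved:
\begin{equation}
\label{eq:calibration}
\hS\leftarrow\hS+3Z(4I-3\overline Z)^{-1}Z^\top.
\end{equation}
Here $\overline Z$ is the Frobenius projection of $\lambda Z$ onto the
symmetric matrices with eigenvalues in $[0,1]$. It is computed in each block by
symmetrizing and clipping the eigenvalues. The recursion starts at a damping so
large that $\Sigma_\lambda\approx\lambda^{-2}I$.
Algorithm~\ref{alg:newton} gives the resulting Newton step.

\begin{algobox}{Newton step at one state, at temperature $\tau$ in epoch $k$}
\label{alg:newton}
\begin{enumerate}
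\item Query $0$. Set $\widehat g=\widehat G(0)$ and $\hS=4^{-k}I$.
\item For $\lambda=2^k,2^{k-1},\dots,2$:
\begin{enumerate}
\item The first player and then the second does the following, where $d'$ is
its number of actions. It privately draws a uniformly random orthonormal basis
$o_1,\dots,o_{d'}$ of $\mathbb R^{d'}$. For each $i$, the players run
$\Solve(\lambda,\hS^{1/2},h)$, where $h$ is $\sigma\sqrt{d'}\,o_i$ on this
player's block and zero on the other. The player records its own block $v_i$
of the output. Its block of $Z$ is $(\sigma\sqrt{d'})^{-1}\sum_iv_io_i^\top$.
\item Update $\hS$ by \eqref{eq:calibration}.
\end{enumerate}
\item Compute $u=\Solve(1,\hS^{1/2},-\widehat g)$ and set $p\leftarrow p[u]$.
\end{enumerate}
\end{algobox}

\paragraph{Moving the values and the temperature.}
The temperatures lie on the grid
\[
\tau_j=64\cdot2^{-j/n},\qquad n=\lceil2100\,dH\rceil.
\]
Epoch $k\ge1$ halves the temperature from $\tau_{(k-1)n}$ to $\tau_{kn}$. After
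a Newton step at temperature $\tau$, we take $z$ from the first batch of the
step and apply the clipped update of \citet{zhang2026fast},
\begin{equation}
\label{eq:value}
w\leftarrow w+\operatorname{clip}(z-w,-\tau/100,\tau/100),
\end{equation}
coordinate by coordinate. This keeps $w$ in $[0,1]^{\mathcal S}$. The batch
boundaries, $z$, and $w$ depend only on states and rewards, so the players agree
on them.

\paragraph{Recovering from rare errors.}
An inaccurate batch can throw the iterates off the path. To cover every
$\delta$ with one algorithm, we must recover from this. Each epoch therefore
begins with a test of the residuals, and a player who fails rebuilds its
strategy from a high temperature. Before doing so, it tries each of its pure
actions. Either this makes the opponent fail too, and both rebuild, or the
opponent's strategy is acceptable whatever the rebuilding player does. The
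players need not know which case occurred.

\paragraph{Pseudocode and implementation.}
Algorithm~\ref{alg:main} takes a nondecreasing sequence $\ell_k\ge0$, which
sets the failure probability of epoch $k$. With $c_0\ge1$ a sufficiently large
numerical constant, epoch $k$ uses
\begin{equation}
\label{eq:parameters}
\begin{gathered}
\Lambda=c_0\bigl(\ell_k+k+\log(SdH)\bigr),\qquad
\sigma=\frac1{17\sqrt\Lambda},\qquad
\zeta=\frac{\sigma}{10^5k},\\
m=\lceil13\log(d/\zeta)\rceil,\qquad
N=\lceil4^k\Lambda/\zeta^2\rceil.
\end{gathered}
\end{equation}
We add a subscript $k$ when several epochs are involved. A player stores
$\mathcal O(Sd^2)$ numbers. Besides sampling and averaging, it performs a
constant number of matrix--vector products per state and batch, and a constant
number of matrix factorizations per state and value of $\lambda$. The numerical
constants are large, and we have not tried to reduce them.

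\begin{algobox}{Self-Calibrated Path Following (SCPF)}
\label{alg:main}
Start with uniform base strategies and $w=\one/2$. For epochs $k=1,2,\dots$,
with $j_k=(k-1)n$:
\begin{enumerate}
\item \textbf{Policy check}, at each state and at temperature $\tau_{j_k}$.
\begin{enumerate}
\item Play $p$ for one batch. A player \emph{flags} the state if its block of
$\widehat G(0)$ has norm above $1/25$.
\item Run $\max\{A,B\}$ more batches. A player who flagged the state in (a)
cycles through its pure actions, one per batch. Any other player plays its base
strategy, recomputes its block of $\widehat G(0)$ from each batch, and flags the
state if the norm ever exceeds $1/20$.
\end{enumerate}
\item \textbf{Repair.} Each player resets its strategy to uniform at the states
it flagged. For $j=0,\dots,j_k-1$, run Algorithm~\ref{alg:newton} at temperature
$\tau_j$, keeping $w$ fixed. A player takes part only at the states it flagged
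and plays its base strategy elsewhere. All scheduled batches take place in
either case. Then erase the flags.
\item \textbf{Value check.} Play the base strategies for one batch. If
$\|z-w\|_\infty\le9d\tau_{j_k}$, set $j_*=j_k$. Otherwise reset all strategies
to uniform, set $w=\one/2$, and set $j_*=0$.
\item \textbf{Path following.} For $j=j_*,\dots,kn-1$, run
Algorithm~\ref{alg:newton} at all states at temperature $\tau_j$, and then
update $w$ by \eqref{eq:value} with $\tau=\tau_j$.
\end{enumerate}
\end{algobox}

\section{Theoretical Guarantees}
\label{sec:theory}

We begin with self-play and then turn to other opponents and to lower bounds.
Write
\[
\varepsilon_t=\frac{(A+B)^2}{(1-\gamma)^{5/2}}\sqrt{\frac{L+1}{t+1}},
\qquad
\mathcal L_t=\log\frac{SdH(t+2)}\delta.
\]

\begin{theorem}[Last-iterate convergence]
\label{thm:main}
Let Assumption~\ref{ass:hitting} hold, let both players run SCPF, and let
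$\delta\in(0,1)$. In each case below, with probability at least $1-\delta$ the
displayed bound holds for all $t\ge0$.
\begin{enumerate}
\item[(i)] If $\ell_k=\log(1/\delta)$, then
\[
\Gap(x_t,y_t)\le C\varepsilon_t\mathcal L_t^4.
\]
\item[(ii)] If $\ell_k=k^2$, then
\[
\Gap(x_t,y_t)\le C\,2^{\sqrt{\log(1/\delta)}}\,\varepsilon_t\mathcal L_t^6.
\]
\item[(iii)] If $\ell_k=2^{\nu k/3}$ with $\nu\in(0,1]$, then, with $C_\nu$
depending only on $\nu$,
\[
\Gap(x_t,y_t)\le C_\nu\,dH^2
\left(\frac{(L+1)d^2H}{t+1}\right)^{1/(2+\nu)}\mathcal L_t^{4+3/\nu}.
\]
\end{enumerate}
In case (ii), for fixed $S,d,H,L$, the gap is also
$\mathcal O(t^{-1/2}\log^6t)$ almost surely and in the $L^\alpha$ norm for every
$\alpha\in[1,\infty)$.
\end{theorem}

Up to logarithms, the bound of \citet[Theorem~1]{zhang2026fast} is
$\varepsilon'_t=dH^{9/4}((L+1)/(t+1))^{1/4}$, and
$\varepsilon_t=(\varepsilon'_t/H)^2$. The earlier bound is informative only when
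$\varepsilon'_t\le H$, and then $\varepsilon_t\le\varepsilon'_t$. The appendix
of that paper refines the dependence on the parameters but keeps the exponent
$1/4$. Case (iii) has the same form as Zhang's theorem, with no knowledge of
$\delta$ and polylogarithmic dependence on it, and its exponent is arbitrarily
close to $1/2$.

For matrix games, take $S=1$ and $\gamma=L=0$. Case (i) gives
$\Ot(d^2/\sqrt t)$, which is the bound that \citet{hait2026near} obtain with
observed opponent actions.

In case (i) the checks never fail on the good event. They can therefore be
deleted, or used to detect an opponent who is not running SCPF. Fix any rational
rule. ARTD is one under Assumption~\ref{ass:hitting}, by
\citet[Corollary~2]{zhang2026fast}. In \emph{guarded} SCPF, a player switches
permanently to a fresh copy of that rule as soon as it flags a state, the value
check fails, or its block of $\widehat g$ in a Newton step has norm above
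$1/12$.

\begin{corollary}[Rationality]
\label{cor:rational}
Under Assumption~\ref{ass:hitting}, guarded SCPF with $\ell_k=\log(1/\delta)$ is
rational for either player, and in self-play it satisfies
Theorem~\ref{thm:main}(i).
\end{corollary}

The usual two-point argument shows that the dependence on $t$ and $L$ is tight.

\begin{proposition}[Lower bound]
\label{prop:lower}
For all integers $t\ge L\ge0$, every $\gamma$, and every algorithm, some game
with $A=2$ and $B=1$ satisfies Assumption~\ref{ass:hitting} and has
$\Gap(x_t,y_t)\ge\frac18\sqrt{(L+1)/(t+1)}$ with probability at least $1/4$.
\end{proposition}

\paragraph{Relation to the $t^{-1/4}$ lower bound.}
\citet[Theorem~5.1]{fiegel2025harder} consider the matrices
\[
\begin{pmatrix}2/3-\epsilon&1/3+\epsilon\\1/3&2/3\end{pmatrix}
\]
and assume that the column player's sampled action is never observed. They
justify withholding it from the column player on the ground that its optimal
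strategy does not depend on $\epsilon$. But this observation is useful to the
pair. Against the uniform row strategy, the two columns differ in mean payoff by
$\epsilon$. A column player who uses its own actions notices this after about
$\epsilon^{-2}$ rounds. If it then shifts its strategy by order $\epsilon$, the
row player notices the shift equally fast. Theorem~\ref{thm:main} shows that the
lower bound fails once both players may use their own actions.

\citet{fiegel2025harder} also remark that players could in principle transmit
bits through contrived policies. SCPF encodes no messages, and neither player
reconstructs the opponent's actions, the opponent's strategy, or the payoff
matrix. It does require both players to follow the same batch schedule.

\paragraph{Proof sketch.}
If $\hS$ is close to $\Sigma_\lambda$ in relative error, then $\Solve$ converges
geometrically, and each of its queries has local gap at most $3d\tau$. Its
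outputs are accurate in exactly the norm needed to keep the relative error small
in \eqref{eq:calibration}. By induction on $\lambda$, the Newton step is accurate
and costs $\Ot(d)$ batches. It reduces the residual from $1/13$ to $1/160$, which
leaves room to change $w$ and $\tau$.

The clipped update keeps the Bellman residual below $5d\tau$, so
\eqref{eq:certificate} bounds the gap by $16dH^2\tau$. An epoch has $\Ot(dH)$
Newton steps, and a batch lasts $\Ot((L+1)\tau^{-2})$ rounds. Temperature $\tau$
is therefore reached by time $\Ot((L+1)d^2H\tau^{-2})$, and solving for $\tau$
gives the rate. The appendices contain the complete proofs.

\section{Related Work}
\label{sec:related}

\paragraph{Last-iterate convergence.}
For matrix games with bandit feedback and hidden opponent actions, the
high-probability exponent rose from $1/8$ \citep{cai2023uncoupled} to $1/5$
\citep{cai2025average} and then $1/4$ \citep{fiegel2026optimal}. The residual
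\eqref{eq:residual} and its use as a gap certificate come from the last of these
papers. With observed actions, \citet{hait2026near} reach $\Ot(d^2/\sqrt t)$ by
solving a log-barrier regularization of an estimated payoff matrix, and
\citet{zhang2026minimax} reaches the minimax rate $\Ot(\sqrt{d/t})$. Both methods
need the joint action to form their estimates.

\paragraph{Markov games.}
Sample-efficient self-play methods often output a mixture of past policies
\citep{bai2020near}. Last-iterate guarantees are known with full information
\citep{cen2023faster} and for the final output of batched or nested procedures
\citep{wei2021markov,chen2024decentralized}. The closest works are
\citet{cai2023uncoupled} and \citet{zhang2026fast}, which control every round of
a single trajectory. From the latter we take \eqref{eq:certificate}, the device
of freezing $w$ until all states have been sampled, and the clipped value
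update. We replace its stochastic mirror descent by Algorithm~\ref{alg:newton}.

\paragraph{Tools from other areas.}
Our outer loop is short-step interior-point path following
\citep{kojima1989,nesterov1994}. Building a preconditioner through a chain of
successively finer approximations is familiar from spectral sparsification
\citep{li2013}, where \citet{kapralov2014} form the chain by halving a ridge
term. The policy check resembles regret testing \citep{foster2006} and the
content and discontent states of \citet{marden2014}. Our contribution is to show
that uncoupled players can calibrate and solve the Newton equation from bandit
feedback while playing only near-equilibria.

\section{Conclusion}
\label{sec:conclusion}

Under a hitting time bound, uncoupled players can keep every played policy pair
within $\Ot(t^{-1/2})$ of equilibrium. Hiding the opponent's actions therefore
does not change the optimal exponent. We do not know the optimal dependence on
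$A+B$ or on $1/(1-\gamma)$. We also leave open whether one algorithm can be
rational, independent of $\delta$, and achieve $t^{-1/2}$ with only
polylogarithmic dependence on $1/\delta$.

\subsection*{AI use statement}
The results and text of this paper were produced by an AI model. The proofs have
not been formally verified.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Sections~\ref{app:geometry}--\ref{app:epoch} are deterministic and concern one
epoch $k$. Section~\ref{app:count} supplies the probabilities and counts the
rounds. Note that $\zeta\le10^{-6}$ and that all temperatures in epoch $k$ are at
least $\tau_{kn}=64\cdot2^{-k}$.

Call a batch \emph{accurate} if at every state, with $p$ the base pair and
$p'=(x',y')$ the pair played,
\begin{equation}
\label{eq:accurate}
\|p\odot(\widehat F-F(p'))\|\le\zeta\tau_{kn},\qquad
|z(s)-x'^\top M_s(w)y'|\le\tau_{kn}.
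\end{equation}
The first norm omits the block of a player who is cycling through pure actions,
since that player forms no estimate. An accurate query at an admissible $u$
satisfies $\|\widehat G(u)-g-Ku\|\le\zeta$.

\subsection{Certificates and the local residual}
\label{app:geometry}

The first lemma is from \citet{zhang2026fast}; we include its short proof.

\begin{lemma}[Bellman certificate]
\label{lem:certificate}
For all stationary $x,y$ and $w\in[0,1]^{\mathcal S}$,
inequality~\eqref{eq:certificate} holds, and
$|x_s^\top M_s(w)y_s-(\cT w)(s)|\le\gap_{M_s(w)}(x_s,y_s)$.
\end{lemma}

\begin{proof}
Put $(\cT_yw)(s)=\max_a(M_s(w)y_s)_a$ and
$(\cT_xw)(s)=\min_b(M_s(w)^\top x_s)_b$. The interval between these numbers has
length $\gap_{M_s(w)}(x_s,y_s)$ and contains both $(\cT w)(s)$ and
$x_s^\top M_s(w)y_s$. This gives the second claim. It also shows that $\cT_xw$
and $\cT_yw$ are within $\epsilon$ of $w$ in the sup norm, where $\epsilon$ is
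the sum in parentheses in \eqref{eq:certificate}. Both operators are
$\gamma$-contractions, so their fixed points are within $H\epsilon$ of $w$.
These fixed points are $H^{-1}\min_{y'}V^{x,y'}$ and $H^{-1}\max_{x'}V^{x',y}$.
\end{proof}

Part (a) of the next lemma adapts \citet[Lemma~6.4]{fiegel2026optimal}. Parts (b)
and (c) are the usual short-step estimates.

\begin{lemma}[Properties of the residual]
\label{lem:residual}
Let $g=g(p;M,\tau)$, where $M$ has entries in $[0,1]$.
\begin{enumerate}
\item[(a)] If $u$ is admissible and $\|g+Ku\|_\infty\le1$, then
$\gap_M(p[u])\le3d\tau$.
\item[(b)] If $\|g\|\le1/13$ and $\|g+(I+K)u\|\le23\zeta$, then
$\|g(p[u];M,\tau)\|\le1/160$.
\item[(c)] If $\|g\|\le1/160$ and all entries of $M'-M$ are at most $\tau/100$ in
absolute value, then $\|g(p;M',2^{-1/n}\tau)\|\le1/30$.
\item[(d)] If $p$ is uniform in each block, then $\|g(p;M,\tau_0)\|\le1/30$.
\end{enumerate}
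\end{lemma}

\begin{proof}
The kernel of $\Pi_p$ consists of the vectors $p\odot\beta$ with $\beta$ constant
on each block. For admissible $u$ we have
$g+Ku=\Pi(p\odot F(p[u])/\tau-\one)$. Hence there is such a $\beta$ with
\begin{equation}
\label{eq:slack}
p\odot(F(p[u])-\beta)/\tau=\one+g+Ku.
\end{equation}

(a) By \eqref{eq:slack}, the vector $f=F(p[u])-\beta$ satisfies
$0\le p_if_i\le2\tau$. A player's regret is unchanged when a constant is
subtracted from its losses. It is therefore at most the sum of $p[u]_if_i$ over
its block, and each term is at most $3\tau$. The gap is the sum of the two
regrets.

(b) Put $v=\Pi u$ and $e=g+(I+K)v=\Pi(g+(I+K)u)$, so $\|e\|\le23\zeta$.
Skew-symmetry gives $\|v\|\le\|(I+K)v\|\le1/13+23\zeta$, so $u$ is admissible.
The right side of \eqref{eq:slack} is $\one-v+e$. Multiplying entrywise by
$\one+v$ gives
\[
p[u]\odot(F(p[u])-\beta)/\tau-\one=-v\odot v+e\odot(\one+v).
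\]
The projection $\Pi_{p[u]}$ maps the left side to the new residual. Its norm is
thus at most $\|v\|^2+2\|e\|\le(1/13+23\zeta)^2+46\zeta\le1/160$.

(c) Let $F'$ be the loss vector for $M'$, and let $\chi=2^{1/n}\le1+1/n$. The new
residual is
\[
\chi g+\chi\Pi\bigl(p\odot(F'(p)-F(p))\bigr)/\tau+(\chi-1)\Pi\one.
\]
Since $\|p\|\le\sqrt2$, its norm is at most
$(1+1/n)(1/160+\sqrt2/100)+\sqrt d/n\le1/30$.

(d) Here $\Pi\one=0$, so the norm is at most $\|p\|/\tau_0\le\sqrt2/64$.
\end{proof}

\subsection{The preconditioned solver}
\label{app:solver}

Fix $\lambda\ge1$ and write $T=\lambda I+K$ and
$\Sigma=\Sigma_\lambda=(T^\top T)^{-1}$. Since
$\|Tu\|^2=\lambda^2\|u\|^2+\|Ku\|^2$,
\begin{equation}
\label{eq:inverse}
\|T^{-1}\|\le1,\qquad\|KT^{-1}\|\le1,\qquad\|\lambda\Sigma^{1/2}\|\le1.
\end{equation}
The matrix $U=T\Sigma^{1/2}$ is orthogonal. As $\Sigma$ commutes with $K$, we
also have $U+U^\top=2\lambda\Sigma^{1/2}\succ0$.

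Call $D$ \emph{calibrated} at $\lambda$ if $\|\Sigma^{-1/2}D-I\|\le1/50$. Put
\[
W=TD,\qquad\Gamma=I-\tfrac12W+\tfrac14W^2,\qquad
\mathcal Q=\bigl\{I-\Gamma^i,\ I-(I-\tfrac12W)\Gamma^i:0\le i<m\bigr\}.
\]
Call a tilt $h$ \emph{flat} if $\|\Pi T^{-1}Qh\|_\infty\le1/4$ and
$\|KT^{-1}Qh\|_\infty\le1/4$ for all $Q\in\mathcal Q$.

\begin{lemma}[Accuracy and safety of the solver]
\label{lem:solver}
Let $D$ be calibrated at $\lambda$.
\begin{enumerate}
\item[(a)] Every $Q\in\mathcal Q$ has $\|Q\|\le3$. In particular, every $h$ with
$\|h\|\le1/12$ is flat.
\item[(b)] Suppose that $h$ is flat, $\|h\|\le d$, $\|\widehat g-g\|\le\zeta$, and
all batches of $\Solve(\lambda,D,h)$ are accurate. Then every queried $u$ is
admissible and has $\|Ku\|_\infty\le1/2$. The output satisfies
$\|Tu_m-h\|\le22\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The eigenvalues of the normal matrix $U$ are unit complex numbers $\omega$ with
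real part $c\in[0,1]$. For these,
\[
|1-\omega/2+\omega^2/4|^2=\frac{13}{16}-\frac54c+c^2\le\frac{13}{16}.
\]
Calibration gives $\|W-U\|\le1/50$. Therefore $\|W\|\le1.02$ and
\[
\|\Gamma\|\le\frac{\sqrt{13}}4+\frac1{100}
+\frac14\left(\frac2{50}+\frac1{2500}\right)\le\frac{12}{13}.
\]
Part (a) follows, using \eqref{eq:inverse}.

For (b), we use induction over the queries. Write $\rho_i=Tu_i-h$ for integer and
half-integer $i$. If $u_i$ is admissible, the expression multiplying $D/2$ in
\eqref{eq:solve} is $\rho_i+\xi_i$ with $\|\xi_i\|\le2\zeta$. As long as all
earlier queries were admissible, we thus have, for integer $i$,
\[
\rho_{i+1/2}=(I-\tfrac12W)\rho_i-\tfrac12W\xi_i,\qquad
\rho_{i+1}=\Gamma\rho_i+\tfrac14W^2\xi_i-\tfrac12W\xi_{i+1/2}.
\]
The noise in the second recursion has norm at most $1.55\zeta$. Since $\rho_0=-h$,
summing a geometric series gives
\[
\|\rho_i+\Gamma^ih\|\le21\zeta,\qquad
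\|\rho_{i+1/2}+(I-\tfrac12W)\Gamma^ih\|\le33\zeta.
\]
The next query therefore has the form $u=T^{-1}(Qh+\xi)$ with $Q\in\mathcal Q$
and $\|\xi\|\le33\zeta$. Flatness and \eqref{eq:inverse} bound $\|\Pi u\|_\infty$
and $\|Ku\|_\infty$ by $1/4+33\zeta\le1/2$, which completes the induction.
Finally, $\|\rho_m\|\le e^{-m/13}d+21\zeta\le22\zeta$.
\end{proof}

\subsection{Calibration and the Newton step}
\label{app:calibration}

We need to pass from an estimate of $\Sigma$ to one of $\Sigma^{1/2}$ without
losing a condition number. The proof uses the two-eigenbasis argument familiar
from Hilbert--Schmidt perturbation bounds such as that of \citet{araki1981}.

\begin{lemma}[Relative error of a square root]
\label{lem:sqrt}
If $\Sigma,\hS$ are positive definite and
$\|\Sigma^{-1/2}\hS\Sigma^{-1/2}-I\|_F\le1/100$, then
$\|\Sigma^{-1/2}\hS^{1/2}-I\|_F\le1/50$.
\end{lemma}

\begin{proof}
Put $X=\Sigma^{-1/2}\hS^{1/2}$, so that $X^{-\top}=\Sigma^{1/2}\hS^{-1/2}$. Let
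$(\phi_i)$ and $(\psi_j)$ be orthonormal eigenbases of $\Sigma^{1/2}$ and
$\hS^{1/2}$, with eigenvalues $\alpha_i$ and $\beta_j$. With
$\theta_{ij}=\beta_j/\alpha_i$,
\[
\phi_i^\top(X-I)\psi_j=(\theta_{ij}-1)\phi_i^\top\psi_j,\qquad
\phi_i^\top(X-X^{-\top})\psi_j=(\theta_{ij}-\theta_{ij}^{-1})\phi_i^\top\psi_j.
\]
Since $|\theta-1|\le|\theta-\theta^{-1}|$ for $\theta>0$,
\[
\|X-I\|_F\le\|X-X^{-\top}\|_F=\|(XX^\top-I)X^{-\top}\|_F
\le\frac{1/100}{\sqrt{99/100}}\le\frac1{50}.\qedhere
\]
\end{proof}

Call a run of Algorithm~\ref{alg:newton} \emph{successful} if its batches are
accurate and, for every $\lambda\ge2$ at which the current $\hS^{1/2}$ is
calibrated, all random tilts used at that $\lambda$ are flat.

\begin{lemma}[One Newton step]
\label{lem:newton}
Suppose that $\|g(p;M,\tau)\|\le1/13$ and that the run is successful. Then every
pair played has $\gap_M\le3d\tau$, and the new base pair has residual of norm at
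most $1/160$.
\end{lemma}

\begin{proof}
Let $\hS_\lambda$ be the estimate in use at damping $\lambda$. It is positive
definite, since \eqref{eq:calibration} adds a positive semidefinite matrix. Put
\[
e_\lambda=\|\Sigma_\lambda^{-1/2}\hS_\lambda\Sigma_\lambda^{-1/2}-I\|_F,
\qquad\epsilon=32\zeta/\sigma=32\cdot10^{-5}/k.
\]
Initially $e_{2^k}=4^{-k}\|K^2\|_F\le2\cdot4^{-k}/\tau^2\le1/2048$. We claim that
for $\lambda\ge2$,
\begin{equation}
\label{eq:additive}
e_\lambda\le1/100\quad\Longrightarrow\quad e_{\lambda/2}\le e_\lambda+18\epsilon.
\end{equation}

Assume $e_\lambda\le1/100$, and abbreviate $\Sigma=\Sigma_\lambda$ and
$R=\lambda\Sigma$. By Lemma~\ref{lem:sqrt}, $\hS_\lambda^{1/2}$ is calibrated. The
tilts are then flat, and Lemma~\ref{lem:solver} applies to them. Because
$\Sigma^{-1/2}T^{-1}=U^{-1}$ is orthogonal, the output $u$ for a tilt $h$
satisfies
\[
\|\Sigma^{-1/2}(u-T^{-1}h)\|=\|Tu-h\|\le22\zeta.
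\]
The matrix $\Sigma$ is block diagonal, and $T^{-1}h$ agrees with $Rh$ on the
tilting player's block. Hence that player's block of $E=\Sigma^{-1/2}(Z-R)$ maps
each $o_i$ to a vector of norm at most $22\zeta/(\sigma\sqrt{d'})$. Summing
squares over both bases gives $\|E\|_F\le22\sqrt2\,\zeta/\sigma\le\epsilon$.

Put $V=\lambda\Sigma^{1/2}$, $\Omega=(4I-3\lambda R)^{-1}$, and
$\widehat\Omega=(4I-3\overline Z)^{-1}$. All three have norm at most one. Since
$0\preceq\lambda R\preceq I$ and projection onto a convex set is nonexpansive,
$\|\overline Z-\lambda R\|_F\le\|VE\|_F\le\epsilon$. Thus
\[
\|\widehat\Omega-\Omega\|_F
=3\|\widehat\Omega(\overline Z-\lambda R)\Omega\|_F\le3\epsilon.
\]
Identity~\eqref{eq:resolvent} holds because, on an eigenvector of $-K^2$ with
eigenvalue $\mu\ge0$, it reads
\[
\frac4{\lambda^2+4\mu}=\frac1{\lambda^2+\mu}
+\frac{3\lambda^2}{(\lambda^2+\mu)(\lambda^2+4\mu)}.
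\]
Subtracting it from \eqref{eq:calibration} and using $Z=\Sigma^{1/2}(V+E)$, we get
\[
\Sigma^{-1/2}(\hS_{\lambda/2}-\Sigma_{\lambda/2})\Sigma^{-1/2}
=\Sigma^{-1/2}(\hS_\lambda-\Sigma)\Sigma^{-1/2}
+3\bigl[(V+E)\widehat\Omega(V+E)^\top-V\Omega V\bigr].
\]
The bracket has Frobenius norm at most
$3\epsilon+2\epsilon+\epsilon^2\le6\epsilon$. Finally,
$\Sigma\preceq\Sigma_{\lambda/2}$ gives
$\|\Sigma_{\lambda/2}^{-1/2}\Sigma^{1/2}\|\le1$, so $e_{\lambda/2}$ is at most the
Frobenius norm of the left side. This proves \eqref{eq:additive}.

Since $1/2048+18k\epsilon\le1/100$, induction shows that the preconditioner is
calibrated at every damping, including $\lambda=1$. The last tilt has norm
$\|\widehat g\|\le1/13+\zeta\le1/12$ and is therefore flat. By
Lemma~\ref{lem:solver}, every query of the run is admissible and has
$\|g+Ku\|_\infty\le1/13+1/2$. The last output satisfies
$\|g+(I+K)u\|\le23\zeta$. Now apply Lemma~\ref{lem:residual}(a) and (b).
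\end{proof}

\paragraph{When only one player takes part.}
During a repair, one player may run Algorithm~\ref{alg:newton} against a fixed
strategy. Its loss vector is then constant, with entries in $[-1,1]$. Delete the
other block from all vectors and matrices and set $K=0$; an accurate admissible
query again returns $g+Ku$ up to $\zeta$. Define calibration, flatness, and
success with this $K$. The calls scheduled for the absent player's tilts have
$h=0$, which is flat. Lemma~\ref{lem:residual}(b)--(d), Lemma~\ref{lem:solver}, and
the residual bound in Lemma~\ref{lem:newton} hold for the remaining block with the
same proofs.

\subsection{Controlling one epoch}
\label{app:epoch}

The next lemma is a version, for a fixed temperature schedule, of the Bellman
consistency argument of \citet{zhang2026fast}.

\begin{lemma}[Value update]
\label{lem:value}
Suppose $\|z-\cT w\|_\infty\le4d\tau$ and $\|\cT w-w\|_\infty\le qd\tau$ with
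$q\le13$. Let $w^+$ be given by \eqref{eq:value} and let $\tau^+=2^{-1/n}\tau$.
Then $\|\cT w^+-w^+\|_\infty\le\max\{q-8/n,5\}\,d\tau^+$.
\end{lemma}

\begin{proof}
Put $\theta=\tau/100$. If coordinate $s$ is not clipped, then $w^+(s)=z(s)$ is
within $4d\tau$ of $(\cT w)(s)$. If $z(s)-w(s)>\theta$, then
$w^+(s)=w(s)+\theta<z(s)$, so
\[
-4d\tau\le(\cT w)(s)-w^+(s)\le qd\tau-\theta.
\]
The remaining case is symmetric. As $\|\cT w^+-\cT w\|_\infty\le\gamma\theta$,
\[
\frac{\|\cT w^+-w^+\|_\infty}{d\tau^+}
\le\left(1+\frac1n\right)\max\left\{q-\frac1{100dH},\ 4+\frac1{100d}\right\}.
\]
The claim follows from $1/(100dH)\ge21/n$ and $q\le13$.
\end{proof}

Say that the algorithm is \emph{regular at $j$} if
\[
\max_s\|g(p_s;M_s(w),\tau_j)\|\le1/30
\qquad\text{and}\qquad\|\cT w-w\|_\infty\le5d\tau_j.
\]
By Lemma~\ref{lem:residual}(d), the initial configuration is regular at $0$. Let
$\mathcal E_k$ be the event that all batches of epoch $k$ are accurate and all its
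runs of Algorithm~\ref{alg:newton} are successful.

\begin{lemma}[Recovery and safety]
\label{lem:epoch}
On $\mathcal E_k$, the following hold.
\begin{enumerate}
\item[(a)] Epoch $k$ ends regular at $kn$, whatever its initial configuration.
\item[(b)] Suppose that it starts regular at $(k-1)n$. Then no state is flagged, the
value check passes, every Newton step has $\|\widehat g\|\le1/12$, and
$\Gap(x_t,y_t)\le2^{11-k}dH^2$ in every round of the epoch.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\tau=\tau_{j_k}$. We first show that after the repair every state has
$\|g\|\le1/13$ at temperature $\tau$. There are three cases.

If neither player flags the state, each block of $g$ has norm at most
$1/25+\zeta$, which suffices.

If both flag it, they restart from uniform strategies at $\tau_0$.
Lemma~\ref{lem:residual}(d), followed by alternating applications of
Lemmas~\ref{lem:newton} and~\ref{lem:residual}(c), gives $\|g\|\le1/30$ at each of
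$\tau_0,\dots,\tau_{j_k}$.

Suppose that exactly one player flags it, say the first. It must have done so in
the first batch. Otherwise both players would play $p$ in all batches of the check,
and all later estimates would have block norms at most $1/25+2\zeta<1/20$. The
first player therefore tried all of its actions, and the second passed every
test. The second player's block of the residual is an affine function of the
first player's strategy. Its norm is at most $1/20+\zeta$ at every pure strategy,
and hence at every mixed strategy. The one-player form of the argument in the
previous case bounds the first player's block by $1/30$ after the repair. Thus
$\|g\|^2\le(1/20+\zeta)^2+(1/30)^2\le(1/13)^2$.

In the value check, Lemma~\ref{lem:residual}(a) with $u=0$,
Lemma~\ref{lem:certificate}, and \eqref{eq:accurate} now give
\begin{equation}
\label{eq:target}
\|z-\cT w\|_\infty\le3d\tau+\tau\le4d\tau.
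\end{equation}
If the check passes, then $\|\cT w-w\|_\infty\le13d\tau$. If it fails, the reset
makes the algorithm regular at $0$. In either case, the following holds for
$j=j_*$ with $q=13$:
\begin{equation}
\label{eq:invariant}
\max_s\|g(p_s;M_s(w),\tau_j)\|\le1/13,\qquad
\|\cT w-w\|_\infty\le qd\tau_j.
\end{equation}

Suppose that \eqref{eq:invariant} holds before step $j$ of path following, with
$q\le13$. The first batch of the step satisfies \eqref{eq:target} at temperature
$\tau_j$, by the same argument. The value update changes each entry of $M_s(w)$ by
at most $\tau_j/100$. By Lemmas~\ref{lem:newton}, \ref{lem:residual}(c),
and~\ref{lem:value}, \eqref{eq:invariant} then holds at $j+1$, with $1/30$ in place
of $1/13$ and $\max\{q-8/n,5\}$ in place of $q$. There are at least $n$ steps, so
the epoch ends regular.

(b) All estimates in the policy check have block norms at most
$1/30+\zeta<1/25$. Nobody flags a state, and the base strategies are played until
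path following begins. By \eqref{eq:target}, the value check passes. The
induction above now runs with $q=5$ and residual norms at most $1/30$, so
$\|\widehat g\|\le1/30+\zeta$. By Lemmas~\ref{lem:residual}(a)
and~\ref{lem:newton}, all pairs played in the epoch have local gap at most
$3d\tau$. The Bellman residual is at most $5d\tau$ throughout. Hence
\eqref{eq:certificate} bounds the gap by $16dH^2\tau=2^{11-k}dH^2$.
\end{proof}

\subsection{Probabilities and the number of rounds}
\label{app:count}

We use two standard facts. First, if $\xi_1,\dots,\xi_N$ are martingale differences
in a Euclidean space with $\|\xi_i\|\le c$, then
\begin{equation}
\label{eq:pinelis}
\mathbb P\Bigl(\Bigl\|\frac1N\sum_i\xi_i\Bigr\|\ge\epsilon\Bigr)
\le2e^{-N\epsilon^2/(2c^2)}
\end{equation}
\citep[Theorem~3.5]{pinelis1994}. Second, if $o$ is uniform on the unit sphere of
$\mathbb R^{d'}$ and $\|v\|\le1$, then
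\begin{equation}
\label{eq:sphere}
\mathbb P\bigl(\sqrt{d'}\,|\langle v,o\rangle|\ge\epsilon\bigr)\le2e^{-\epsilon^2/2}.
\end{equation}
This follows from Chernoff's bound, because $\sqrt{d'}\langle v,o\rangle$ is
symmetric and its even moments are at most those of a standard Gaussian.

\begin{lemma}[Good events]
\label{lem:events}
If $c_0$ is large enough, there are deterministic times
\[
t_k\le C(L+1)d^2H\,4^kk^5\Lambda_k^3
\]
with the following property. Let $\mathcal G_k$ be the event that $\mathcal E_k$
holds and the first $k$ epochs take at most $t_k$ rounds. Then
$\mathbb P(\mathcal G_k^c)\le2^{-k}e^{-\ell_k}$.
\end{lemma}

\begin{proof}
A Newton step has $1+2m(kd+1)\le5mkd$ batches. Epoch $k$ has at most $2kn$ Newton
steps and $d+2$ other batches, hence at most $b_k=11m_kk^2dn$ batches in total.

\emph{Duration.} The policies in a batch are stationary. By
Assumption~\ref{ass:hitting} and Markov's inequality, the players act at a given
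state during any block of $\lceil2L\rceil+1\le2(L+1)$ rounds with conditional
probability at least $1/2$. In particular, all batches end almost surely. By
Hoeffding's inequality for the binomial distribution, $4N_k$ blocks contain fewer
than $N_k$ visits to that state with probability at most
$e^{-N_k/2}\le e^{-\Lambda_k}$. The sequences $N_k$ and $b_k$ are nondecreasing. So
the first $k$ epochs take at most $t_k=8(L+1)N_k\,kb_k$ rounds, except with
probability $Skb_ke^{-\Lambda_k}$. The stated bound on $t_k$ follows from
$m_k\le C\Lambda_k$ and $N_k\le C4^kk^2\Lambda_k^2$.

\emph{Accuracy.} Condition on the history at the start of a batch and fix a state.
Each visit contributes to $p\odot\widehat F$, before averaging, a vector with
conditional mean $p\odot F(p')$. This vector has at most one nonzero entry per
block, of absolute value at most $2$, because $p'\ge p/2$. The centered
contributions are martingale differences of norm at most $6$ along the visit times.
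Since $N\zeta^2\tau_{kn}^2\ge4096\Lambda$, \eqref{eq:pinelis} shows that the first
inequality in \eqref{eq:accurate} fails with probability at most $2e^{-\Lambda}$.
The same holds for the second, as $Y_t\in[0,1]$. The total over the epoch is at most
$4Sb_ke^{-\Lambda}$.

\emph{Flatness.} Fix a state, a Newton step, and a damping $\lambda\ge2$. Condition
on the history before the bases for this damping are drawn. Then $\Pi,K,T,D$, and
$\mathcal Q$ are fixed. If $D$ is calibrated, all rows of $\Pi T^{-1}Q$ and
$KT^{-1}Q$ have norm at most $3$, by Lemma~\ref{lem:solver}(a) and
\eqref{eq:inverse}. Each basis vector is uniform on its sphere. By
\eqref{eq:sphere}, a given row and a given tilt have inner product above $1/4$ in
absolute value with probability at most $2e^{-1/(288\sigma^2)}\le2e^{-\Lambda}$.
There are at most $4md$ rows and $d$ tilts. The total over the epoch is at most
$16Sk^2nmd^2e^{-\Lambda}$.

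The three failure probabilities sum to at most $CSd^3Hk^3\Lambda e^{-\Lambda}$, with
$C$ independent of $c_0$. Since
$\Lambda e^{-\Lambda}\le e^{-\Lambda/2}=(SdHe^{k+\ell_k})^{-c_0/2}$, this is at most
$2^{-k}e^{-\ell_k}$ when $c_0$ is a large enough numerical constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k_\delta=\min\{k\ge1:\ell_k\ge\log(1/\delta)\}$. By Lemma~\ref{lem:events},
with probability at least $1-\delta$ the events $\mathcal G_k$ hold for all
$k\ge k_\delta$. Work on this event. Let round $t$ lie in epoch $k$, and put
$\kappa=\max\{k,k_\delta\}$.

If $k>k_\delta$, then epoch $k$ starts regular by Lemma~\ref{lem:epoch}(a) for
epoch $k-1$, and Lemma~\ref{lem:epoch}(b) applies. If $k\le k_\delta$, we use
$\Gap\le H$. In both cases,
\begin{equation}
\label{eq:final}
\Gap(x_t,y_t)\le2^{11}dH^2\,2^{k_\delta-\kappa},\qquad
t+1\le t_\kappa\le C(L+1)d^2H\,4^\kappa\kappa^5\Lambda_\kappa^3.
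\end{equation}
Also $k\le C\log(t+2)$, because $t\ge N_{k-1}\ge4^{k-1}$ when $k\ge2$. Eliminating
$2^{-\kappa}$ from \eqref{eq:final} gives
\[
\Gap(x_t,y_t)\le C\,2^{k_\delta}\varepsilon_t\,\kappa^{5/2}\Lambda_\kappa^{3/2}.
\]
In case (i), $k_\delta=1$ and $\kappa,\Lambda_\kappa\le C\mathcal L_t$. In case
(ii), $k_\delta\le1+\sqrt{\log(1/\delta)}$, $\kappa\le C\mathcal L_t$, and
$\Lambda_\kappa\le C\mathcal L_t^2$. This proves the first two bounds.

In case (iii), $2^{k_\delta}\le2\mathcal L_t^{3/\nu}$, $\kappa\le C_\nu\mathcal L_t$,
and $\Lambda_\kappa\le C_\nu2^{\nu\kappa/3}\mathcal L_t$. The second inequality in
\eqref{eq:final} becomes
$t+1\le C_\nu(L+1)d^2H\,2^{(2+\nu)\kappa}\mathcal L_t^8$. Solving for $2^{-\kappa}$
and substituting into the first proves the third bound.

It remains to prove the last assertion, for $\ell_k=k^2$ and fixed game parameters.
Suppose round $t$ lies in an epoch $k\ge2$ for which $\mathcal G_{k-1}$ and
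$\mathcal G_k$ hold. Then Lemma~\ref{lem:epoch} and $t+1\le t_k$ give
$\Gap(x_t,y_t)=\mathcal O(t^{-1/2}\log^6t)$, with a deterministic constant. By the
Borel--Cantelli lemma, this applies almost surely to all large $t$. For the
$L^\alpha$ norm, take $k_0=\lceil\sqrt{\alpha\log t}\,\rceil$. With probability at
least $1-t^{-\alpha}$, all $\mathcal G_k$ with $k\ge k_0$ hold. Since
$t_{k_0}=t^{o(1)}$, for large $t$ the round $t$ then lies in an epoch after $k_0$, and
the same bound applies. The complementary event adds at most $H/t$ to the norm.
\end{proof}

\section{Proof of Corollary~\ref{cor:rational}}
\label{app:rational}

In self-play, couple the guarded and unguarded algorithms until the first switch. On
$\bigcap_{k\ge1}\mathcal G_k$ every epoch starts regular, so by
Lemma~\ref{lem:epoch}(b) no switch occurs. This proves the self-play claim.

Now let the first player face an opponent with $y_t\to y_\infty$ almost surely. The
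argument for the second player is symmetric. If the player switches, it does so at a
stopping time, and the conclusion follows from the rationality of the rule it
switches to. We treat the event on which it never switches.

\paragraph{Batches end and are eventually accurate.}
Fix a state $s'$. Every nonempty set of states that excludes $s'$ contains a state
from which all action pairs leave the set with positive probability. Otherwise a
deterministic stationary pair would remain in the set forever, contrary to
Assumption~\ref{ass:hitting}. Remove such states one at a time from
$\mathcal S\setminus\{s'\}$. In the resulting order, every state moves to $s'$ or to
an earlier state with probability bounded away from zero, whatever the actions.
Hence $s'$ is visited infinitely often, and every batch ends almost surely.

The accuracy estimate in Lemma~\ref{lem:events} remains valid for $z$ and for the
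first player's block, with $y'$ replaced by the average $\bar y$ of the opponent's
strategies over the $N$ visits used. The failure probabilities are summable over
epochs. Almost surely, then, all late batches are accurate in this sense, and
$\bar y\to y_{\infty,s}$ at each state $s$.

\paragraph{The played strategies become greedy.}
In the absence of a switch there are no resets. Every strategy played at $s$ in epoch
$k$ is at most $3/2$ times a base strategy $x$, entry by entry. Under the same $w$,
that base strategy passes a test with threshold at most $1/12$, at a temperature
$\tau\le\tau_{(k-1)n}$. If the batch of this test is accurate, the residual of $x$
against $\bar y$ has norm at most one. The proof of Lemma~\ref{lem:residual}(a) then
bounds the regret of the played strategy against $\bar y$ by $3A\tau$. Writing $w_t$
for the value estimate in round $t$, we obtain for every $s$
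\begin{equation}
\label{eq:greedy}
(\cT_{y_\infty}w_t)(s)-x_{t,s}^\top M_s(w_t)y_{\infty,s}\longrightarrow0.
\end{equation}

\paragraph{The values converge.}
Along the value checks, \eqref{eq:greedy} and accuracy give
$\|z-\cT_{y_\infty}w\|_\infty\to0$. These checks all pass, so
$\|\cT_{y_\infty}w-w\|_\infty\to0$ along them. During epoch $k$ the vector $w$ moves
by at most $n\tau_{(k-1)n}/100$, which tends to zero. Thus
$\|\cT_{y_\infty}w_t-w_t\|_\infty\to0$. By \eqref{eq:greedy}, the same holds with
$\cT_{y_\infty}$ replaced by the evaluation operator of $(x_t,y_\infty)$. Both
operators are $\gamma$-contractions, so their fixed points
$H^{-1}\max_xV^{x,y_\infty}$ and $H^{-1}V^{x_t,y_\infty}$ are both within $o(1)$ of
$w_t$. This proves rationality.\qed

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

Let the states form a deterministic cycle of length $L+1$, so that
Assumption~\ref{ass:hitting} holds. Put $\epsilon=\frac18\sqrt{(L+1)/(t+1)}\le1/8$.
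Rewards are zero except at one state. There the two actions have Bernoulli rewards
with means $1/2+\epsilon$ and $1/2-\epsilon$. The two possible orders define two
games.

Before round $t$, this state is visited at most $2(t+1)/(L+1)$ times. Each visit adds
\[
2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2
\]
to the relative entropy between the laws of the history in the two games. The total
is at most $1/2$, so Pinsker's inequality bounds the total variation distance by
$1/2$. In one of the games, therefore, $x_t$ puts mass at least $1/2$ on the worse
action with probability at least $1/4$. On that event
$\Gap(x_t,y_t)\ge\epsilon$.\qed

\end{document}
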